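\documentclass[runningheads]{llncs}
\usepackage{times,amsmath,amssymb,url}
\newtheorem{mytheorem}{Theorem}
\newtheorem{mylemma}{Lemma}
\newcommand{\myproof}{\noindent{\bf Proof:\ \ }}
\newcommand{\myqed}{\mbox{$\diamond$}}
\newcommand{\grid}{\mbox{\sc Grid}}
\newcommand{\quota}{\mbox{\sc Quota}}
\newcommand{\exc}{\mathrm{exc}}

\begin{document}

\title{How Many Facilities Does a Strategy Proof Mechanism Need
to Match the Optimum at Limited Locations?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Matching the Optimum at Limited Locations}
\institute{}
\maketitle

\begin{abstract}
When facilities on a line can be built only at limited locations,
strategy proof mechanisms may be far from optimal. We ask how many
facilities a mechanism must build to remove this loss entirely, so that
it always does at least as well as the best feasible placement of $k$
facilities. We consider six objectives: total and maximum distance,
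utilitarian and egalitarian welfare, and social and minimum satisfaction.
For $k\ge2$ and $n\ge16k$ agents, we prove that the answer, in the worst
case over closed feasible sets in $[0,1]$, is
$\Theta\big(k\log(n/k)/\log\log(n/k)\big)$. With this many facilities, one
deterministic, anonymous and strategy proof mechanism matches the optimum
for all six objectives at once, on every such feasible set. The bound is
tight for each of the three objectives that sum over the agents, even for
randomized mechanisms that are only strategy proof in expectation. By
contrast, for the three objectives that depend on the worst off agent,
$24k$ facilities suffice however many agents there are.
\end{abstract}

\section{Introduction}

A planner who locates clinics or charging points usually faces two
difficulties. Only some locations are available, and the agents to be
served may mis-report where they are. Walsh \cite{walsh} studied how these
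difficulties combine on the line, for six objectives based on distance,
welfare and satisfaction. The picture is discouraging. With one facility,
the best ratio of a deterministic and strategy proof mechanism is 3 for
three of the objectives, and unbounded for the other three. With two
facilities, the ratio for the total distance is linear in the number of
agents \cite{ft14,tang}. With three or more, no deterministic, anonymous
and strategy proof mechanism bounds this ratio, even when every location
is available \cite{ft14}.

These results measure the loss in the quality of the solution. We measure
it instead in facilities. Suppose a planner who knew the true locations of
the agents would build $k$ facilities. How many must a strategy proof
mechanism build to be sure of doing {\em at least as well}? The question is
in the spirit of Bulow and Klemperer \cite{bk}, who showed that one extra
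bidder lets a simple auction match an optimal one.

We answer it up to a constant factor, for all six objectives, and for any
$k\ge2$ and $n\ge16k$ agents on the line. Table~\ref{tab} summarizes the
results. Throughout, logarithms are to base 2 unless stated otherwise, and
\[
L=\frac{\log(n/k)}{\log\log(n/k)}.
\]
Our main positive result is a deterministic, anonymous and strategy proof
mechanism that builds $O(kL)$ facilities. On every closed feasible set and
every profile, its solution is at least as good as every feasible placement
of $k$ facilities, in all six objectives simultaneously. There is no
multiplicative or additive error. The number of facilities does not depend
on the number or spacing of the feasible locations.

Our main negative result is that $\Omega(kL)$ facilities are necessary on
suitable finite feasible sets, for each of the total distance, the
utilitarian welfare and the social satisfaction. Neither randomizing nor
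giving up anonymity helps. In particular, no fixed multiple of $k$ is
enough, and even matching two facilities takes
$\Theta(\log n/\log\log n)$. The proof exploits agents who sit halfway
between two feasible locations. Such an agent may ask for either of them,
and the mechanism cannot afford to make one request less attractive than
the other.

\begin{table}[htb]
\centering
{\small
\begin{tabular}{|l||c|c|}\hline
 & total distance, & maximum distance,\\
 & utilitarian welfare, & egalitarian welfare,\\
 & social satisfaction & minimum satisfaction\\ \hline\hline
sufficient (deterministic, anonymous) & $O(kL)$ & $24k$\\ \hline
necessary (even if randomized) & $\Omega(kL)$ & $k$ (immediate)\\ \hline
\end{tabular}}
\medskip
\caption{Facilities needed by a strategy proof mechanism to match the best
placement of $k$ facilities, for $k\ge2$ and $n\ge16k$, in the worst case
over closed feasible sets in $[0,1]$.}\label{tab}
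\end{table}

\section{Related work}

Approximate mechanism design for facility location began with Procaccia
and Tennenholtz \cite{pt}, building on Moulin \cite{moulin}. See
\cite{survey} for a survey. The closest work to ours concerns limited
locations. Feldman, Fiat and Golomb \cite{ffg} give tight ratios for the
total distance to one facility on the line. Tang {\it et al.} \cite{tang}
add the maximum distance and a second facility. Walsh \cite{walsh} allows
feasible intervals, and brings in the welfare objectives and the
satisfaction of Mei {\it et al.} \cite{mei}. We use the model and
objectives of \cite{walsh}. All three papers locate at most two facilities,
and give the mechanism no more facilities than the optimum.

More is known when every location is feasible. Lu {\it et al.} \cite{lu}
give a randomized 4-approximation of the total distance for two facilities.
Jia \cite{jia} recently gave a randomized 6-approximation for three (see
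also \cite{ams}). For any $k$, the randomized mechanism of Fotakis and
Tzamos \cite{ft16} has ratio 2 for the maximum distance and $n$ for the
total distance. Other positive results impose a facility on the agent
\cite{ft10}, assume stable instances \cite{fp}, take $k=n-1$ \cite{egtps},
or allow additive error \cite{gt}. Caragiannis {\it et al.} \cite{cffht}
study strategy proofness with extra resources, but they enlarge the
capacities of facilities whose locations are already fixed. We know of no
earlier tight bound on the number of facilities needed to match the
optimum.

We borrow three ideas. Refining a hierarchy of cells according to the
product of population and length is a coreset technique, used by Frahling
and Sohler \cite{fs} without regard to incentives. Selecting agents by rank
underlies generalized median and percentile mechanisms \cite{moulin,sbs}.
Moving co-located agents one at a time is the partial group strategy
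proofness argument of Lu {\it et al.} \cite{lu}. The proofs below are
self-contained.

\section{Formal background}

Agent $i\in\{1,\ldots,n\}$ is located at $x_i\in[0,1]$. The feasible
locations form a known, non-empty and closed set $F\subseteq[0,1]$. This
includes finite sets, finite unions of closed intervals, and $[0,1]$
itself. A solution is a non-empty finite set $S\subseteq F$. An agent at
$x$ travels the distance $d(x,S)=\min_{s\in S}|x-s|$. The avoidable part of
this distance is the {\em excess}, $\exc(x,S)=d(x,S)-d(x,F)$.

The utility of agent $i$ is $1-d(x_i,S)$, and its happiness is
$1-d(x_i,S)/\max(x_i,1-x_i)$. The utilitarian and egalitarian welfare are
the sum and minimum of the utilities. The social and minimum satisfaction
are the sum and minimum of the happinesses. Hence optimizing any of the six
objectives amounts to minimizing
\[
\sum_i w_i\,d(x_i,S)\qquad\mbox{or}\qquad\max_i\, w_i\,d(x_i,S)
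\]
for some weights $w_i\in[1,2]$. We call the total distance, utilitarian
welfare and social satisfaction the {\em sum objectives}, and the other
three the {\em egalitarian objectives}.

A mechanism maps reported locations to a solution, and may depend on $F$,
$n$ and $k$. It is {\em anonymous} if the order of the reports is
irrelevant. It is {\em strategy proof} if, whatever the others report, no
agent can reduce its distance by mis-reporting. It {\em matches $k$
facilities} for an objective if, on every profile, its solution is at least
as good as every solution $O\subseteq F$ with $|O|\le k$. For randomized
mechanisms, we take distances, objectives and the number of facilities in
expectation.

The {\em peak} of a location $x$ is the feasible location $p$ nearest to
$x$, with ties broken to the left. As $s$ ranges over $F$, the distance
$|x-s|$ is non-increasing up to $p$ and non-decreasing after $p$.
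Consequently:
\begin{equation}\label{eq:peak}
\mbox{if }u,v,s\in F,\ u\le p\le v\mbox{ and }s\notin(u,v),
\mbox{ then }d(x,\{u,v\})\le|x-s|.
\end{equation}

\section{Extra facilities, egalitarian objectives}

We start with the easier objectives. For $j=0,1,2,\ldots$, the \grid\
mechanism divides the line into the intervals $[a2^{-j},(a+1)2^{-j})$ for
integer $a$. It stops at the first level $j$ at which more than $3k$
intervals contain a report, and lets $T$ be the set of their endpoints. If
there is no such level, then there are at most $3k$ distinct reports, and
$T$ is the set of reports. For each $y\in T$, it builds facilities at the
largest feasible location that is at most $y$ and at the smallest that is
at least $y$, whenever these exist.

\begin{mytheorem}\label{thm:grid}
For every closed feasible set and every $k\ge1$, the \grid\ mechanism is
anonymous and strategy proof, builds at most $24k$ facilities, and matches
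$k$ facilities for all three egalitarian objectives.
\end{mytheorem}
\myproof
Anonymity is clear. If the mechanism does not stop, it builds at most $6k$
facilities and every agent has zero excess, so there is nothing more to
prove. Suppose it stops at level $j$ with solution $S$, and let $h=2^{-j}$.
Since $j\ge1$, and at most $3k$ intervals were occupied at level $j-1$, at
most $6k$ are occupied now. Each yields at most four facilities.

Consider an agent at $x$ in the level $j$ interval $[l,r)$. Suppose a
mis-report changes $T$ to $T'$. We claim that $T'$ avoids $(l,r)$. This is
clear if the new run stops by level $j$. Otherwise, the mis-report has
reduced the number of occupied intervals at level $j$. Then $[l,r)$ now
contains no report, and the claim again follows. Let $s$ be a facility
arising from $y\in T'$, where by symmetry $y\le l$. If $s\le l$, then the
largest feasible location that is at most $l$ belongs to $S$, and is no
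further from $x$ than $s$. If $s>l$, then $s$ is the smallest feasible
location that is at least $l$, so $s\in S$. The agent therefore gains
nothing.

Finally, let $y$ be the endpoint of $[l,r)$ nearest to $x$. If a feasible
location lies weakly between $x$ and $y$, then so does a facility, and
$d(x,S)\le h/2$. If not, then $x$ and $y$ have the same feasible
neighbours, and $d(x,S)=d(x,F)$. Let $O$ be a solution with $|O|\le k$.
The points within distance $h$ of $O$ meet at most $3k$ intervals, so some
agent is further than $h$ from $O$. Thus, for any weights in $[1,2]$ and
any agent $i$,
\[
w_i\,d(x_i,S)\le\max\{w_i\,d(x_i,F),h\}\le\max_\ell\, w_\ell\,d(x_\ell,O).
\quad\myqed
\]

\section{Extra facilities, sum objectives}

For the sum objectives, facilities must follow the population. We use a
tree of cells with a large branching factor $\lambda$, which keeps the
number of relevant levels small. We cannot afford a facility in every child
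of a populous cell, so children are normally selected by rank. The delicate
point is when to stop. An agent that is poorly served must not be able to
prolong the process to its own advantage.

\subsection{The mechanism}

Let $n\ge k\ge1$, fix an integer $\lambda\ge2$, and set
\[
N=\big\lceil k\,(7\log_\lambda(n/k)+25\lambda^2)\big\rceil .
\]
The root {\em cell} is $[0,2)$. Each cell $J$, of length $|J|$, has
$\lambda$ children, which are its equal half-open parts. The \quota\
mechanism uses only the peaks of the reports. We write $\nu(J)$ for the
number of peaks in an interval $J$, counted with multiplicity, and call $J$
{\em occupied} if $\nu(J)>0$.

\paragraph{Quotas.}
List all pairs $(J,q)$, where $J$ is a cell and $q\in\{1,2,4,\ldots\}$ is
at most $n$, in non-increasing order of $q|J|$. Ties are broken in a fixed
way, so the list does not depend on the reports. Only finitely many pairs
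exceed any positive value, so every pair has a finite position. At time
$t$, the {\em quota} $q_t(J)$ is the least $q$ such that $(J,q)$ is among
the first $t$ pairs, or $\infty$ if there is none. The {\em price} $P_t$ is
the value $q|J|$ of the $t$th pair. For $t\ge1$ we have:
\begin{enumerate}
\item[(Q1)] $q_t(J)\,|J|\ge P_t$.
\item[(Q2)] If $m\le n$ is a positive integer and $m<q_t(J)$, then
$m|J|<2P_t$.
\item[(Q3)] If $C$ is a child of $J$, then
$q_t(C)\ge q_{t-1}(J)\ge q_t(J)$.
\end{enumerate}
For (Q2), take the largest power of two $q\le m$. The pair $(J,q)$ is not
among the first $t$, so $q|J|\le P_t$, while $m<2q$. For (Q3), note that
$(J,q)$ precedes $(C,q)$ in the list.

\paragraph{Marks.}
Fix a time and drop it from the notation. Let $C$ be a child of $J$.
\begin{itemize}
\item $J$ is {\em active} if $\nu(J)\ge q(J)$.
\item $C$ is {\em full} if $\nu(C)\ge q(J)$. It is {\em proper} if
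$0<\nu(C)<\nu(J)$.
\item The {\em load} of $J$ is $\sum_C\min\{1,\nu(C)/q(J)\}$, summed over
its children. $J$ is {\em crowded} if its load is at least 16.
\item Rank the peaks in $J$ from left to right as $1,\ldots,\nu(J)$. The
child $C$ is {\em marked} if it contains a peak whose rank is a multiple of
$q(J)$, or if it is occupied and $J$ is crowded. The root is always marked.
\end{itemize}
A {\em mark} is an endpoint of a marked cell. The finitely many marks cut
$[0,2)$ into half-open {\em pieces}.

\paragraph{The solution.}
Define
\[
\Phi_t=\#\{\mbox{proper full cells at time }t\}
+\lambda\cdot\#\{\mbox{crowded cells at time }t\}.
\]
The mechanism stops at the first time $t$ with $\Phi_t\ge N$. For each
occupied piece, it then builds facilities at the leftmost and rightmost
feasible locations in the closure of that piece. If $\Phi_t<N$ for all $t$,
it builds a facility at each peak. This case can be recognized in finite
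time, as $\Phi_t$ is constant once every cell containing two distinct peaks
has quota 1. The mechanism is clearly anonymous.

\medskip
We record some simple facts. Quotas only fall, and finite quotas are powers
of two, so a marked cell stays marked. The root is active from time 1. By
(Q3), any other active cell is full. A full cell is marked, since it
contains $q(J)$ consecutive ranks. The parent of a marked cell is active.
Hence all strict ancestors of a marked cell are active and marked. As cells
are nested or disjoint, we obtain:
\begin{enumerate}
\item[(M)] If a mark is in the interior of a cell $J$, then $J$ is active
and the mark lies in the closure of a marked child of $J$.
\end{enumerate}

\begin{mylemma}\label{lem:piece}
At a time $t\ge1$, let $J$ be the smallest active cell containing a peak
$p$, and let $C$ be the child of $J$ containing $p$. If $C$ is marked, the
piece $I$ containing $p$ is $C$. Otherwise, $I$ is the maximal run of
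consecutive unmarked children of $J$ that includes $C$. In both cases,
$\nu(I)\,|I|<2P_t$.
\end{mylemma}
\myproof
The endpoints of the stated interval are marks. It has no mark in its
interior, by (M) applied to the inactive cell $C$ in the first case and to
$J$ in the second. In the first case, $\nu(I)<q(C)$. In the second, the
ranks in $I$ are consecutive and include no multiple of $q(J)$, so
$\nu(I)<q(J)$, and $|I|\le|J|$. Now apply (Q2).
\myqed

\subsection{Strategy proofness}

\begin{mytheorem}\label{thm:sp}
For every closed feasible set, the \quota\ mechanism is strategy proof.
\end{mytheorem}
\myproof
Consider an agent with true peak $p$. If the truthful run never stops, the
agent has a facility at $p$. So suppose it stops at time $t$, and let $I$
be the piece containing $p$. Fix a mis-report, and use primes for the
resulting run. Only one peak has moved, so $\nu'(A)\le\nu(A)$ for every
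interval $A$ containing $p$, and $\nu'(A)\ge\nu(A)$ for every other
interval.

We claim that, at any time $t'$ reached by the new run, none of its marks
is in the interior of $I$. There are two cases.

In the first case, $t'\le t$. Since marks persist, it is enough to consider
the new profile at time $t$. Take $J$ and $C$ as in Lemma~\ref{lem:piece}.
If $C$ is marked in the truthful run, then $I=C$ and
$\nu'(C)\le\nu(C)<q_t(C)$. So $C$ is still inactive, and (M) gives the
claim. Suppose instead that $C$ is unmarked. Then $J$ is not crowded and
$\nu(C)<q_t(J)$. Removing the peak from $C$ lowers the load of $J$ by
exactly $1/q_t(J)$, and putting it back anywhere raises the load by at most
that amount. So $J$ is still not crowded. Let $a$ be the number of peaks of
$J$ to the left of $I$, and let $b=a+\nu(I)$. The ranks in $I$ are the
integers in $(a,b]$, and none is a multiple of $q_t(J)$. The agent is
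counted in $b$ but not in $a$, so $(a',b']\subseteq(a,b]$. Hence no child
in $I$ becomes marked, and (M) gives the claim.

In the second case, $t'>t$. Then $\Phi'_{t'-1}<N\le\Phi_t$. Compare the
truthful run at time $t$ with the new run at time $t'-1\ge t$. One of three
things must have happened to some cell $J$.
\begin{enumerate}
\item[(a)] A child $C$ of $J$ was full and no longer is. Then
\[
\nu'(C)<q_{t'-1}(J)\le q_t(J)\le\nu(C).
\]
\item[(b)] $J$ was crowded and no longer is. Then some child $C$ has
\[
\min\{1,\nu'(C)/q_{t'-1}(J)\}<\min\{1,\nu(C)/q_t(J)\}.
\]
As $q_{t'-1}(J)\le q_t(J)$, this again gives $\nu'(C)<q_{t'-1}(J)$ and
$\nu'(C)<\nu(C)$.
\item[(c)] A child $C$ of $J$ was proper and full, and is now full but not
proper.
\end{enumerate}
In (a) and (b), the count in $C$ has fallen, so $p\in C$. Also $C$ is
marked in the truthful run, so $I\subseteq C$. By (Q3),
$\nu'(C)<q_{t'}(C)$. Thus $C$ is inactive in the new run at time $t'$, and
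(M) gives the claim. In (c), the set $J\setminus C$ has been vacated, so it
contains $p$. Both $J$ and $C$ are marked in the truthful run, so $I$ lies
within one of the at most two intervals forming $J\setminus C$. In the new
run, $C$ is the only occupied child of $J$, and therefore the only marked
one. Once more, (M) gives the claim.

Let $u\le p\le v$ be the two facilities built for $I$ in the truthful run.
If the new run stops, the claim shows that each of its pieces either
contains $I$ or is disjoint from $I$. Either way, the facilities built for
that piece avoid $(u,v)$. If the new run never stops, each of its peaks
eventually lies in arbitrarily short marked cells. By the claim, none of
these peaks is in the interior of $I$, so its facilities again avoid
$(u,v)$. By \eqref{eq:peak}, the agent does not gain.
\myqed

\subsection{Number of facilities}

\begin{mytheorem}\label{thm:count}
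The \quota\ mechanism builds $O(k\log_\lambda(n/k)+k\lambda^2)$ facilities,
where the hidden constant is absolute.
\end{mytheorem}
\myproof
Fix a time. We form the pieces by starting with $[0,2)$ and visiting the
active cells from the root down, cutting each at the endpoints of its
marked children. A cell with $b$ marked children is cut into at most $2b+1$
parts, so the number of occupied intervals grows by at most $2b$. It does
not grow if the cell has only one occupied child.

A crowded cell has $b\le\lambda$. Consider an active cell with quota $q$,
load $\mu<16$ and $f\le\mu$ full children. Its other children hold
$(\mu-f)q$ peaks and form at most $f+1$ runs. A run with $m$ peaks contains
at most $m/q+1$ ranks that are multiples of $q$. Hence
$b\le f+(\mu-f)+(f+1)<33$.

Map each active cell with two or more occupied children to the largest
cell containing exactly the same peaks. The image is the root or a proper
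full cell. The map is injective, because the cells containing the same
peaks form a chain in which only the smallest can have two occupied
children. The number of occupied pieces at time $t$ is therefore at most
\[
1+64\,(1+\#\{\mbox{proper full cells}\})
+2\lambda\cdot\#\{\mbox{crowded cells}\}\le65+64\Phi_t .
\]
We have $\Phi_0=0$. One step changes the quota of one cell, and so raises
$\Phi$ by at most $2\lambda$. Thus $\Phi_t<N+2\lambda$ on stopping, and
$O(N)$ facilities are built. If the run never stops, distinct peaks
eventually lie in distinct pieces, so there are at most $65+64N$ of them.
\myqed

\subsection{Performance}

An agent far from $F$ may have a small excess at a location far from its
peak. The next lemma shows that few peaks are affected by this.

\begin{mylemma}\label{lem:near}
Let $B$ be a closed interval or half-line, let $R>0$, and let $B'$ be the
set of points within distance $R$ of $B$. Consider the agents with
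$|x_i-o|\le d(x_i,F)+R$ for some $o\in B\cap F$. Their peaks lie in $B'$,
apart from at most one location on each side of $B'$.
\end{mylemma}
\myproof
Let such an agent have its peak $p_i$ to the left of $B'$. Suppose some
feasible $s>p_i$ is also to the left of $B'$. If $x_i>s$, then $s$ is
nearer to $x_i$ than $p_i$ is. If $x_i\le s$, then
$|x_i-o|=|x_i-s|+(o-s)>d(x_i,F)+R$. Both are impossible, so $p_i$ is the
largest feasible location to the left of $B'$. The other side is symmetric.
\myqed

\begin{mytheorem}\label{thm:sum}
For every closed feasible set and all $n\ge k\ge1$, the \quota\ mechanism
matches $k$ facilities for all three sum objectives.
\end{mytheorem}
\myproof
If the run never stops, every agent has zero excess. Suppose it stops at
time $t$ with solution $S$ and price $P$. Fix a solution $O$ with
$|O|\le k$. Let $p_i$ be the peak of agent $i$, and let $e_i=\exc(x_i,O)$.
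The {\em gain} of agent $i$ is $\max\{0,d(x_i,O)-d(x_i,S)\}$, and its {\em
loss} is $\max\{0,d(x_i,S)-d(x_i,O)\}$. We show that the total loss is at
most $2kP$ and that the total gain is at least $4kP$. Since the weights lie
in $[1,2]$, this proves the theorem.

\paragraph{The loss.}
If $p_i$ lies in the piece $I$, then there is a facility within $|I|$ of
$p_i$, so
\begin{equation}\label{eq:exc}
\exc(x_i,S)\le|I| .
\end{equation}
The loss of agent $i$ is thus at most $|I|$. By \eqref{eq:peak}, it is zero
unless $O$ meets the interior of $I$. At most $k$ pieces are met in this
way, and by Lemma~\ref{lem:piece} each accounts for a loss of at most $2P$.

\paragraph{The gain.}
Suppose the total gain is less than $4kP$. We show that $\Phi_t<N$, which
contradicts the stopping rule.

Call an occupied cell $C$ {\em near} if it contains a peak $p_i$ with
$e_i\le2|C|$, and {\em remote} otherwise. Apply Lemma~\ref{lem:near} with
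$R=2h$ to each point of $O$. An interval of length $4h$ meets at most five
cells of length $h$, and there are two exceptional locations. Hence
\begin{equation}\label{eq:level}
\mbox{there are at most $7k$ near cells of any given length.}
\end{equation}
If $p_i$ lies in a marked remote cell $C$, then its piece lies in $C$. By
\eqref{eq:exc}, the gain of agent $i$ is at least $e_i-|C|>|C|$. The
lengths of the cells containing $p_i$ fall by a factor of at least 2 at
each level. So the marked remote cells containing $p_i$ have total length
at most twice this gain. Summing over the agents,
\begin{equation}\label{eq:remote}
\sum_{C\ \mathrm{marked,\ remote}}\nu(C)\,|C|<8kP .
\end{equation}

We first count crowded cells. At most $k-1$ cells have points of $O$ in two
different children, since these are the branching nodes of a tree with at
most $k$ leaves. Let $J$ be any other cell, with endpoints $l<r$ and
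children of length $h$. Then $O$ is covered by $(-\infty,l]$, $[r,\infty)$
and the closure of one child of $J$. Apply Lemma~\ref{lem:near} with $R=2h$
to these three sets. They account for at most $3+1$, $2+1$ and $6+2$ near
children of $J$ respectively, or 15 in all. If $J$ is crowded, its remote
children therefore contribute at least 1 to its load, and so hold at least
$q(J)$ peaks. These children are marked. By (Q1), they contribute at least
$q(J)|J|/\lambda\ge P/\lambda$ to the sum in \eqref{eq:remote}. Hence there
are at most $k+8k\lambda$ crowded cells.

We next count proper full cells. By (Q1), every full cell $C$ satisfies
\begin{equation}\label{eq:full}
\nu(C)\,|C|\ge P/\lambda .
\end{equation}
By \eqref{eq:remote}, at most $8k\lambda$ full cells are remote. We divide
the rest according to their length $h$.
\begin{itemize}
\item $h<kP/(\lambda n)$. By \eqref{eq:full}, at most $n\lambda h/P$ full
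cells have length $h$. These bounds form a geometric series with sum at
most $2k$.
\item $kP/(\lambda n)\le h<P$. There are at most $\log_\lambda(n/k)+2$ such
lengths. By \eqref{eq:level}, they give at most $7k\log_\lambda(n/k)+14k$
near cells.
\item $h\ge P$. Consider the deepest level with $h\ge P$, if there is one
below the root. The parents of its cells have length at least $2P$, so by
(Q2) they have quota 1. Every occupied cell at this level is therefore
marked. By \eqref{eq:level} and \eqref{eq:remote}, at most $7k+8k$ of them
exist. The occupied cells of length at least $P$ thus form a tree with at
most $15k$ leaves. The proper ones are those with a sibling in this tree,
and there are at most $30k$ of these.
\end{itemize}
Adding up, and using $\lambda\ge2$,
\[
\Phi_t\le k\,\big(7\log_\lambda(n/k)+46+9\lambda+8\lambda^2\big)
\le k\,\big(7\log_\lambda(n/k)+24\lambda^2\big)<N .\quad\myqed
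\]

\section{Extra facilities, lower bounds}

Could a different mechanism manage with far fewer facilities? We show that
it could not, even with randomization. With too few facilities, the total
excess is not just larger than optimal, but larger by a factor polynomial
in $n/k$.

\begin{mytheorem}\label{thm:lower}
Let $k\ge2$, $m\ge1$ and $\beta\ge2$ be integers, and let $n\ge k\beta^m$.
There is a finite feasible set with the following property. Take any
randomized mechanism that is strategy proof in expectation and builds at
most $km/20$ facilities in expectation on every profile. Then on some
profile its expected total excess is positive, and is at least
$\beta/(64m)$ times that of the best $k$ facilities.

If $\beta=256m$, then on this profile the mechanism is strictly worse than
the best $k$ facilities for each sum objective, and its expected total
distance is at least $1+\frac{1}{100m}$ times the optimum.
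\end{mytheorem}
\myproof
Let $c=\lfloor k/2\rfloor\ge k/3$ and $B=\beta^m$. We work in $[0,2cB]$,
which can be rescaled to $[0,1]$. There are $c$ blocks, with origins
$0,2B,\ldots,2(c-1)B$. The block with origin $a$ has the feasible locations
\[
a,\quad a+1,\quad a+\beta,\quad\ldots,\quad a+\beta^m .
\]
It has $B$ agents at $a$. For each $j\in\{1,\ldots,m\}$, it also has a {\em
group} of $n_j=\beta^{m-j}$ agents associated with the gap from
$s=a+\beta^{j-1}$ to $s'=a+\beta^j$. A group is either {\em waiting}, with
all its members at $y=(s+s')/2$, or {\em moved}, with all its members at
$s'$. Since $\sum_jn_j\le2\beta^{m-1}\le B$, we have used at most
$2cB\le n$ agents. Any others are placed at 0.

Fix a group $g$, with $a,j,s,s',y$ as above. Every solution $S$ satisfies:
\begin{enumerate}
\item[(i)] If $s,s'\notin S$, then $\exc(y,S)\ge\beta^{j-1}/2$.
\item[(ii)] If $s'\notin S$, then $d(s',S)\ge\beta^j/2$.
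\item[(iii)] $\exc(y,S)\le\beta^{j-1}\,\mathbf{1}[s'\notin S]+d(a,S)$.
\end{enumerate}
The first two follow from the spacing of the feasible locations. For the
third, the excess is zero if $s'\in S$, and in any case
$d(y,S)\le(y-a)+d(a,S)$, where $y-a=d(y,F)+\beta^{j-1}$.

When $g$ is moved, give it the {\em charge}
\[
A_g=n_j\Big(d(s',S)+\frac{\beta}{2}\,d(a,S)\Big).
\]
The first term is the excess of its own members. Since
$\frac\beta2\sum_jn_j\le B$, the second terms in a block add up to at most
the excess of the $B$ agents at its origin. So the total excess $X$ is at
least the sum of the charges of the moved groups. By (ii) and (iii),
\begin{equation}\label{eq:charge}
A_g\ge\frac{\beta n_j}{2}\,\exc(y,S).
\end{equation}

Fix the states $\omega$ of all groups other than $g$. Let
$\sigma_g(\omega)$ be the probability that neither $s$ nor $s'$ has a
facility when $g$ is waiting. By (i), the expected excess at $y$ is then at
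least $\sigma_g(\omega)\beta^{j-1}/2$. Now change the reports of the
members of $g$ from $y$ to $s'$, one at a time. Each change could be a
mis-report by an agent at $y$, so it cannot lower the expected excess at
$y$. With \eqref{eq:charge}, this gives
\begin{equation}\label{eq:moved}
\mathbb{E}[A_g\mid\omega,\ g\mbox{ moved}]
\ge\frac{\beta n_j\beta^{j-1}}{4}\,\sigma_g(\omega)
=\frac B4\,\sigma_g(\omega).
\end{equation}

Choose a random profile by moving each of the $cm$ groups independently
with probability $\theta=1/(4m)$. Write
$\sigma_g=\mathbb{E}_\omega\,\sigma_g(\omega)$. A facility is at an end of
the gap of at most two groups. Counting the waiting groups that have such a
facility,
\[
(1-\theta)\sum_g(1-\sigma_g)\le2\cdot\frac{km}{20}\le\frac{3cm}{10}.
\]
As $1-\theta\ge3/4$, it follows that $\sum_g\sigma_g\ge cm/2$.

Let $Z$ be the number of moved groups, so that $\mathbb{E}Z=c/4$. For any
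$g$, Markov's inequality shows that $c$ or more of the other groups are
moved with probability at most $1/4$. If fewer are moved, then $Z\le c$
whatever the state of $g$. By independence and \eqref{eq:moved},
\[
\mathbb{E}\big[X\cdot\mathbf{1}[Z\le c]\big]
\ge\theta\cdot\frac B4\sum_g\Big(\sigma_g-\frac14\Big)
\ge\frac{B}{16m}\cdot\frac{cm}{4}=\frac{cB}{64}.
\]
Hence there is a profile with $Z\le c$ on which the expected total excess
is at least $cB/64$.

On this profile, let $O$ consist of the $c$ origins and the locations of
the moved groups. Then $|O|\le2c\le k$. Only waiting groups travel. Each
has total excess at most $n_j\beta^{j-1}=B/\beta$ and total distance at
most $n_j\beta^j=B$. So $O$ has total excess at most $cmB/\beta$, which
proves the first statement.

Now let $\beta=256m$. For any weights in $[1,2]$, the weighted excess of
$O$ is at most $cB/128$, while that of the mechanism is at least $cB/64$ in
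expectation. The mechanism is therefore strictly worse for each sum
objective. With unit weights, the difference is at least $3cB/256$, and the
optimal total distance is at most $cmB$. The ratio is thus at least
$1+\frac{3}{256m}\ge1+\frac{1}{100m}$.
\myqed

\section{Extra facilities, all six objectives}

We now combine the upper and lower bounds.

\begin{mytheorem}\label{thm:main}
Let $k\ge2$, $n\ge16k$ and $L=\log(n/k)/\log\log(n/k)$.
\begin{enumerate}
\item For every non-empty closed $F\subseteq[0,1]$, there is a
deterministic, anonymous and strategy proof mechanism that builds $O(kL)$
facilities and matches $k$ facilities for all six objectives
simultaneously.
\item There is a finite $F$ on which any randomized mechanism that is
strategy proof in expectation, and matches $k$ facilities for at least one
sum objective, builds $\Omega(kL)$ facilities in expectation on some
profile.
\end{enumerate}
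The hidden constants are absolute.
\end{mytheorem}
\myproof
For the first part, build the facilities of both \grid\ and \quota, with
$\lambda=\lceil(\log(n/k))^{1/3}\rceil\ge2$. The distance of an agent is
the smaller of its distances under the two mechanisms. A truthful report
minimizes both, so the union is strategy proof. Adding facilities harms no
objective, so Theorems~\ref{thm:grid} and~\ref{thm:sum} give the six
guarantees. Since $\log_\lambda(n/k)\le3L$ and $\lambda^2=O(L)$,
Theorems~\ref{thm:grid} and~\ref{thm:count} bound the number of facilities
by $O(kL)$.

For the second part, suppose first that $n/k\ge256$. Let $m\ge1$ be the
largest integer with $(256m)^m\le n/k$. Then
$(m+1)\log(256(m+1))>\log(n/k)$, so $m=\Omega(L)$. By
Theorem~\ref{thm:lower}, more than $km/20$ facilities are needed. If
$n/k<256$, then $L$ is bounded by a constant. It is then enough to place
agents at exactly $k$ distinct feasible locations, each of which must
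receive a facility with probability 1.
\myqed

\medskip
The last example also shows that $k$ facilities are needed for the
egalitarian objectives. The bound in Theorem~\ref{thm:grid} is therefore
optimal up to a constant factor.

\section{Conclusions}

On the line, extra facilities can pay in full for strategy proofness at
limited locations, and we have determined how many it takes. For the
egalitarian objectives, a constant multiple of $k$ is enough. For the sum
objectives with $k\ge2$ and $n\ge16k$, the worst case number is
$\Theta(k\log(n/k)/\log\log(n/k))$. One deterministic and anonymous
mechanism attains this for all six objectives together, and randomization
saves at most a constant factor.

We have not tried to optimize the constants, which are large for \quota.
Our lower bound uses specially built finite feasible sets, and we do not
know if it still holds when every location is feasible. It also shows that,
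for small $\epsilon$ and large enough $n$, a ratio of $1+\epsilon$ for the
total distance needs $\Omega(k/\epsilon)$ facilities. We leave open whether
that many suffice on every feasible set.

\end{document}
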